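\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Bc}{\mathcal{B}}\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\xv}{\mathbf{x}}\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}
\newcommand{\cv}{\mathbf{c}}\newcommand{\dv}{\mathbf{d}}
\newcommand{\Hv}{\mathbf{H}}\newcommand{\Fv}{\mathbf{F}}
\newcommand{\Av}{\mathbf{A}}\newcommand{\one}{\mathbf{1}}
\newcommand{\tH}{\tilde{\mathbf{H}}}\newcommand{\tF}{\tilde{\mathbf{F}}}
\newcommand{\tz}{\tilde{\mathbf{z}}}\newcommand{\xt}{\tilde{\mathbf{x}}}
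\newcommand{\xh}{\hat{\mathbf{x}}}\newcommand{\xp}{\hat{\mathbf{x}}^{+}}

\title{Untrained Neural Nets for Snapshot Compressive Imaging:\\ Minimax Error and Optimal Binary Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In snapshot compressive imaging (SCI), $B$ masked frames are added into one image. Zhao, Chen, Yuan and Jalali bounded the error of least squares recovery over the range of a Lipschitz untrained network, and used their bound to choose the density of Bernoulli masks. We determine the minimax error of this problem up to universal constants, jointly in the number of frames, the mask density, the noise level, the network size and the representation error $\delta$. Least squares followed by one preconditioned projection attains this error. We also determine the worst-case error of least squares alone, which can be polynomially larger in $B$. The minimax error contains an interaction between $\delta$ and the network size that is caused by the nonzero mean of the masks. Finally, we give an explicit density at which Bernoulli masks are optimal, up to a universal constant, among all binary mask distributions, with any dependence across pixels and frames. The lower bounds require the number of parameters to exceed a universal constant and the Lipschitz constant to exceed a polynomial threshold.
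\end{abstract}

\section{Introduction}

An SCI camera multiplies each of $B$ frames by a mask and records the sum on a sensor with $n$ pixels. Recovering $nB$ unknowns from $n$ numbers requires a source model. Untrained neural networks (UNNs), such as the deep image prior (DIP) \cite{dip} and the deep decoder \cite{dd}, supply one without training data: the signal is assumed to lie near the range of a network with $k$ free parameters.

Zhao, Chen, Yuan and Jalali \cite{source} analyzed the least squares estimate $\xh$ over this range. Suppose that the network is $L$-Lipschitz in its parameters, that the dynamic range is $\rho$, and that the root mean square representation error is at most $\delta$. For i.i.d.\ $\Bern(p)$ masks and no noise, their main theorem (Theorem 3.1 there) gives
\begin{equation}\label{eq:old}
\frac{\|\xv-\xh\|_2}{\sqrt{nB}}\le \sqrt{1+\frac{Bp}{1-p}}\,\delta
+\frac{2\rho}{\sqrt{p(1-p)}}\Big(\frac{kB^2\log\log n}{n}\Big)^{1/4}
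+\frac{L}{\log n}\sqrt{\frac{k}{nB}}\Big(\frac{B}{\sqrt{p(1-p)}}+1\Big)
\end{equation}
with probability at least $1-2^{1-0.5k\log\log n}$. The bound needs $B$ to be below about $\sqrt{n/k}$, and it multiplies $\delta$ by about $\sqrt B$ at $p=1/2$. It is minimized at some $p<1/2$.

An upper bound does not tell us which of these features come from the camera, which from the decoder, and which from the proof. Lower bounds and masks beyond the i.i.d.\ model are both left open in \cite{source}. We address both.

\subsection{Contributions of this Work}

Let $\sigma^2$ be the noise variance, and put
\begin{equation}\label{eq:par}
m=Bp(1-p),\qquad \kappa=1+\frac{Bp}{1-p},\qquad r=\frac kn\ln\Big(e+\frac{\sqrt B L}{\rho}\Big),
\end{equation}
\begin{equation}\label{eq:S}
S_0=\frac{m\rho^2}{\rho^2+\sigma^2},\qquad S_1=\frac{\rho}{\delta}\sqrt{\frac r\kappa},\qquad S=\min\{S_0,S_1\},\qquad \Psi=\frac{\rho^2r}{\ln(1+S)},
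\end{equation}
with $S_1=\infty$ if $\delta=0$.

\paragraph{Theoretical:} Under a mild condition on $k$ and $L$, we prove the following.
\begin{enumerate}
\item[i)] The minimax mean square error has order $\min\{\rho^2,\delta^2+\Psi\}$ for every $0<p\le1-1/B$.
\item[ii)] The worst-case mean square error of least squares has order $\min\{\rho^2,\kappa\delta^2+\Psi\}$ for every $0<p<1$.
\item[iii)] No distribution of binary masks improves on $\Bern(p^*)$ masks by more than a universal factor, for an explicit density $p^*$.
\end{enumerate}
The upper and lower bounds differ only by universal constants, with no logarithmic gap and no hidden dependence on $B$ or $p$. In one noise-free regime the mean square error has order $B\delta^2$ for least squares at $p=1/2$, order $\sqrt B\delta^2$ for the best decoder at $p=1/2$, and order $\delta^2$ for the best masks. We also improve \eqref{eq:old} directly, for the same estimator and with the same leading term.

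\paragraph{Algorithmic:} The optimal decoder adds one projection to least squares. It uses no knowledge of $\delta$, $\sigma$ or $L$. As in \cite{source}, the guarantees concern exact minimizers.

\subsection{Notations}

For $\uv,\vv\in\R^N$ we write $|\vv|=\|\vv\|_2/\sqrt N$, $\langle\uv,\vv\rangle=\uv^\top\vv$ and $(\uv,\vv)=\uv^\top\vv/N$. For $\vv\in\R^{nB}$, the vector $\vv_j\in\R^B$ collects the values of \emph{pixel} $j$ over all frames, and $\bar v_j$ is their mean. Thus $|\vv|^2=n^{-1}\sum_j|\vv_j|^2$. The all-ones vector is $\one$. The letters $c,C$ denote positive universal constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Information is measured in nats.

\section{Related Work}

\paragraph{Recovery guarantees for SCI.} Jalali and Yuan \cite{jy} treated compression codes with Gaussian masks. Meng, Jalali and Yuan \cite{gap} analyzed an unrolled method with generative models, also for Gaussian masks. The closest works are \cite{source} and the later papers of Zhao and Jalali \cite{zj1,zj2}, which cover Markov masks, projected gradient descent and saturation. For Bernoulli masks and a codebook of size $e^{nr}$, the squared error bounds in \cite{zj1,zj2} consist, up to constants, of $\kappa\delta^2$ and $\rho^2B\sqrt r/(p(1-p))$. Our upper bounds also hold for such codebooks when $nr\ge1$, since the codebook can serve as its own net in the proofs.

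For unstructured measurements and Lipschitz generators, Bora et al.\ \cite{bora} proved upper bounds by covering. Lower bounds are due to Liu and Scarlett \cite{ls} and to Kamath, Karmalkar and Price \cite{kkp}. We borrow from the latter two papers the idea of placing a hard set of signals in the range of a Lipschitz map.

\paragraph{Mask optimization.} The rules in \cite{source,zj1,zj2} come from minimizing upper bounds within a parametric family of masks. For convolutional coded apertures, Yedidia, Thrampoulidis and Wornell \cite{ytw} compared open fractions by mutual information under thermal and shot noise. In our setting, dense masks are penalized by the representation error.

\paragraph{Techniques.} Our correction follows the one-step principle used in the debiased Lasso \cite{zz}, combined with projection of a linear estimate onto the model as in \cite{pvy}. The use of one-sided small-ball estimates comes from Mendelson \cite{men}; Kueng and Jung \cite{kj} applied it to dense $0/1$ matrices. Our small-ball estimate uses Esseen's characteristic function method \cite{ess}.

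\section{DIP for SCI inverse problem}

\subsection{SCI inverse problem}

Let $B\ge2$ and $\xv\in\Bc=[-\rho/2,\rho/2]^{nB}$. Pixel $j$ has a mask $\dv_j\in\{0,1\}^B$ with weight $W_j=\one^\top\dv_j$. The measurements are
\[
\yv=\Hv\xv+\zv,\qquad (\Hv\xv)_j=\dv_j^\top\xv_j,\qquad \zv\sim N(0,\sigma^2I_n),\quad\sigma\ge0,
\]
with $\zv$ independent of $\Hv$. Unless stated otherwise, the mask entries are i.i.d.\ $\Bern(p)$ with $0<p<1$.

\subsection{Theoretical analysis of DIP-based SCI recovery}

We condition on the random input of the UNN, which is independent of the masks and the noise. The network is then a map $\theta\mapsto g(\theta)$. Let $\Gc$ be the class of maps $g:[0,1]^k\to\Bc$ that are $L$-Lipschitz for the Euclidean norms, where $L>0$. Clipping the output to $\Bc$ increases neither $L$ nor the representation error. For $0\le\delta\le\rho/2$ put
\[
\Cc=g([0,1]^k),\qquad \Qc(g)=\{\xv\in\Bc:\ \min_{\cv\in\Cc}|\xv-\cv|\le\delta\}.
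\]
The DIP-SCI estimate of \cite{source} is
\begin{equation}\label{eq:ls}
\xh\in\argmin_{\cv\in\Cc}\|\yv-\Hv\cv\|_2 .
\end{equation}
Let $G_j$ be the indicator of $|W_j-Bp|\le8\sqrt{1+m}$, and let $\Sigma=\E[G_j\dv_j\dv_j^\top]$. This matrix is invertible by Lemma \ref{lem:mom}. Define $\Fv\in\R^{n\times nB}$ by $(\Fv\vv)_j=G_j\dv_j^\top\Sigma^{-1}\vv_j$. The \emph{corrected estimate} is
\begin{equation}\label{eq:plus}
\xp\in\argmin_{\cv\in\Cc}\big\|\cv-\xh-\Fv^\top(\yv-\Hv\xh)\big\|_2 .
\end{equation}
Ties are broken by any measurable rule.

\subsubsection{Noise-free measurements}

We begin with a statement in the form of \eqref{eq:old}.

\begin{theorem}\label{thm:tail}
Let $\sigma=0$, $g\in\Gc$, $\xv\in\Qc(g)$ and $t\ge r$. With probability at least $1-Ce^{-nt}$,
\begin{equation}\label{eq:tail}
|\xv-\xh|\le\sqrt\kappa\,\delta+C\rho\sqrt{\frac{t}{p(1-p)}},
\end{equation}
and, if $p\le1-1/B$,
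\[
|\xv-\xp|\le\delta+C\sqrt{\rho\delta}\,(\kappa t)^{1/4}+C\rho\sqrt{\frac{t}{p(1-p)}}.
\]
\end{theorem}

The choice $t=r+(k/n)(\log\log n+C)$ gives at least the confidence of \eqref{eq:old}. For $n\ge4$ it satisfies
\[
t\le C\frac kn\Big(\ln B+\log\log n+\frac{L^2}{\rho^2\log^2n}\Big).
\]
The bound \eqref{eq:old} is vacuous unless $k\log\log n\le n$. In that range the remainder in \eqref{eq:tail} is therefore at most a constant times the remainder in \eqref{eq:old}. The exponent of $k/n$ improves from $1/4$ to $1/2$, and $B$ and $L$ enter the remainder only through a logarithm.

\subsubsection{Noisy measurements and the minimax error}

The next two theorems are our main result. They hold for all $\sigma\ge0$, and they also sharpen the dependence on $p$ in the noise-free case.

\begin{theorem}\label{thm:up}
For every $g\in\Gc$ and $\xv\in\Qc(g)$,
\[
\E|\xv-\xh|^2\le C(\kappa\delta^2+\Psi).
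\]
If $p\le1-1/B$, then also
\[
\big(\E|\xv-\xp|^2\big)^{1/2}\le\delta+C\sqrt\Psi .
\]
\end{theorem}

For any distribution $\mu$ of the masks on $\{0,1\}^{nB}$, define
\[
R(\mu)=\sup_{g\in\Gc}\ \inf_{\phi}\ \sup_{\xv\in\Qc(g)}\E|\xv-\phi(\yv,\Hv)|^2 .
\]
The decoder $\phi$ may depend on $g$ and on all parameters, and its output need not lie in $\Cc$. For Bernoulli masks we write $R(p)$, and we put $R_{\rm LS}(p)=\sup_g\sup_{\xv\in\Qc(g)}\E|\xv-\xh|^2$. The lower bounds assume
\begin{equation}\label{eq:A}
k\ge k_0,\qquad L\ge25\rho B\lceil n/k\rceil,
\end{equation}
where $k_0$ is a universal constant. Some condition on $L$ is needed, since $\Cc$ shrinks to a point as $L\to0$.

\begin{theorem}\label{thm:low}
Under \eqref{eq:A}, $R(p)\ge c\min\{\rho^2,\delta^2+\Psi\}$ for all $0<p<1$. Moreover,
\begin{align*}
R(p)&\asymp\min\{\rho^2,\ \delta^2+\Psi\} &&\text{for } 0<p\le1-1/B,\\
R_{\rm LS}(p)&\asymp\min\{\rho^2,\ \kappa\delta^2+\Psi\} &&\text{for } 0<p<1.
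\end{align*}
\end{theorem}

Two special cases help to read these formulas. If $\sigma=0$ and $p=1/B$, then $\Psi\le C(\rho^2r+\rho\delta\sqrt r)$. The root mean square error of $\xp$ is then at most $2\delta+C\rho\sqrt r$, so the restriction of $B$ to order $\sqrt{n/k}$ disappears. If instead $\sigma=0$, $p=1/2$ and $\delta^2\ge\rho^2r/B$, then
\[
R(1/2)\asymp\min\big\{\rho^2,\ \delta^2+\rho\delta\sqrt{Br}\big\}.
\]
Thus, with half-open masks, no decoder achieves $C(\delta^2+\rho^2r)$ uniformly in $B$.

\subsubsection{Mask optimization}

Let $w^*$ be the point of $[1,B]$ nearest to
\[
\Big(1+\frac{\sigma^2}{\rho^2}\Big)^{2/3}\Big(\frac{\rho^2r}{\delta^2}\Big)^{1/3},
\]
with $w^*=B$ if $\delta=0$. This point attains the maximum in
\begin{equation}\label{eq:Sstar}
S^*=\max_{1\le w\le B}\ \min\Big\{\frac{w\rho^2}{\rho^2+\sigma^2},\ \frac\rho\delta\sqrt{\frac rw}\Big\}.
\end{equation}

\begin{theorem}\label{thm:mask}
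Assume \eqref{eq:A} and put $p^*=w^*/(2B)$. Then
\[
\inf_\mu R(\mu)\asymp R(p^*)\asymp\min\Big\{\rho^2,\ \delta^2+\frac{\rho^2r}{\ln(1+S^*)}\Big\},
\]
where the infimum is over all distributions on $\{0,1\}^{nB}$.
\end{theorem}

The infimum includes deterministic, shifted and Markov masks. The distribution may depend on all the numerical parameters, but it is chosen before $g$. The density $p^*$ is nondecreasing in $\sigma$, which agrees with the trend seen experimentally in \cite{source}, and nonincreasing in $\delta$.

\begin{corollary}\label{cor:sep}
Assume \eqref{eq:A}, $\sigma=0$, $r\le1/(2B)$ and $\delta^2=\rho^2r$. Then
\[
R_{\rm LS}(1/2)\asymp B\delta^2,\qquad R(1/2)\asymp\sqrt B\,\delta^2,\qquad \inf_\mu R(\mu)\asymp\delta^2 .
\]
As $B\to\infty$, $R(p)=O(\delta^2)$ holds if and only if $Bp$ stays bounded away from $0$ and $\infty$.
\end{corollary}

\section{The correction step}\label{sec:corr}

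Let $P=I_B-\one\one^\top/B$ be the projection that removes the temporal mean. The matrix $\E[\dv_j\dv_j^\top]$ has eigenvalue $p(1-p)$ on the range of $P$, and $\kappa p(1-p)$ on $\one$. Least squares therefore gives a static error $\kappa$ times the weight of an error with zero temporal mean. This causes the term $\kappa\delta^2$.

The correction undoes this weighting, because $\E[\Fv^\top\Hv]=I_{nB}$. By exchangeability,
\begin{equation}\label{eq:Sigma}
\Sigma=\lambda_0P+\lambda_1(I_B-P),\qquad
\lambda_0=\frac{\E[G_jW_j(B-W_j)]}{B(B-1)},\qquad
\lambda_1=\frac{\E[G_jW_j^2]}{B}.
\end{equation}
So \eqref{eq:plus} is a projected gradient step with one step size for the temporal mean and another for its complement. Once $\lambda_0,\lambda_1$ are computed, it costs $O(nB)$ operations and one projection. The indicators $G_j$ remove the Poisson-type tails of sparse masks. Starting from $\xh$ makes the residual small, and the residual controls the fluctuation of the step.

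\section{Proofs}

By rescaling we take $\rho=1$. Differences of points of $\Bc$ then have entries in $[-1,1]$.

\subsection{Preliminary results and definitions}

We use the following standard inequalities; see \cite{blm} for the first three.
\begin{itemize}
\item \emph{Bernstein.} If the $Y_j$ are independent and $\sum_j\E|Y_j|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$, then $|\sum_j(Y_j-\E Y_j)|\le\sqrt{2vx}+bx$ with probability at least $1-2e^{-x}$.
\item \emph{Talagrand.} If $f\ge0$ is a convex $\ell$-Lipschitz function of independent variables in $[0,1]$, then $|f-(\E f^2)^{1/2}|\le C\ell\sqrt x$ with probability at least $1-4e^{-x}$, for $x\ge1$.
\item \emph{Gaussian suprema.} Let $X_\theta$ be a centered Gaussian process on a cube in $\R^k$ of side $h$. Suppose it vanishes at the center and $\E(X_\theta-X_{\theta'})^2\le\ell^2\|\theta-\theta'\|_2^2$. The Sudakov--Fernique inequality and Gaussian concentration give $\sup|X_\theta|\le\ell h(k+\sqrt{2kx})/2$ with probability at least $1-2e^{-x}$.
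\item \emph{Hoeffding's comparison} \cite[Theorem 4]{hoe}. The mean of a continuous convex function of a sum sampled without replacement is at most its mean under sampling with replacement.
\end{itemize}
Completing the square shows that, for nonnegative numbers,
\begin{equation}\label{eq:quad}
X^2\le A^2+D+\eta(X+A+\eta)\quad\Longrightarrow\quad X\le A+\sqrt D+2\eta .
\end{equation}

Put $\Gamma=1+1/m$, and normalize
\[
\tH=\frac{\Hv}{\sqrt{nm}},\qquad \tz=\frac{\zv}{\sqrt{nm}},\qquad \tF=\frac{\sqrt m}{B\sqrt n}\Fv .
\]
Since $\E W_j^2=m+B^2p^2=m\kappa$, direct computation gives
\begin{equation}\label{eq:mean}
\E\|\tH\uv\|_2^2=|\uv|^2+\frac{\kappa-1}{n}\sum_j\bar u_j^2\in\big[|\uv|^2,\kappa|\uv|^2\big],
\qquad \E\langle\tF\vv,\tH\uv\rangle=(\uv,\vv).
\end{equation}

\begin{lemma}\label{lem:sb}
If $\uv\in[-1,1]^B$, $0<\eta\le1$ and $\dv$ has i.i.d.\ $\Bern(p)$ entries, then
\[
\E e^{-\eta(\dv^\top\uv)^2}\le(1+m\eta)^{-c|\uv|^2}.
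\]
\end{lemma}

\begin{proof}
Let $\gamma$ be standard normal. We have $e^{-\eta y^2}=\E e^{\mathrm{i}\sqrt{2\eta}\gamma y}$ and $|1-p+pe^{\mathrm{i}x}|\le e^{-p(1-p)(1-\cos x)}$. The left side is therefore at most
\[
\E\prod_{i:u_i\ne0}f_i^{u_i^2/B}\le\prod_{i:u_i\ne0}(\E f_i)^{u_i^2/B},\qquad
f_i=\exp\Big(-m\frac{1-\cos(\sqrt{2\eta}\gamma u_i)}{u_i^2}\Big).
\]
Here H\"older's inequality applies because $\sum_iu_i^2/B\le1$.

Let $X$ be the distance from $\gamma$ to $\ell\mathbb Z$, where $\ell=2\pi/(\sqrt{2\eta}|u_i|)>4$. From $1-\cos x\ge2\pi^{-2}\operatorname{dist}(x,2\pi\mathbb Z)^2$ we get $f_i\le e^{-4m\eta X^2/\pi^2}$. By unimodality of the normal density, $X$ has density at most $2((2\pi)^{-1/2}+1/\ell)<2$. It therefore stochastically dominates a uniform variable on $[0,1/2]$, and
\[
\E f_i\le\int_0^1e^{-m\eta x^2/\pi^2}\,dx\le(1+m\eta)^{-c}.
\]
For the last step, $-\ln\big(\int_0^1e^{-hx^2/\pi^2}dx\big)/\ln(1+h)$ is positive and continuous on $(0,\infty)$, with positive limits at both ends.
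\end{proof}

Define
\[
\xi_j(\vv)=\frac{G_j\dv_j^\top P\vv_j}{\sqrt m},\qquad \omega_j=\frac{G_jW_j}{\sqrt{m\kappa}},\qquad
\alpha=\frac{m}{B\lambda_0},\qquad\beta=\frac{m\kappa}{B\lambda_1}.
\]
By \eqref{eq:Sigma},
\begin{equation}\label{eq:split}
\sqrt n\,G_j(\tH\uv)_j=\xi_j(\uv)+\sqrt\kappa\,\omega_j\bar u_j,\qquad
\sqrt n\,(\tF\vv)_j=\alpha\xi_j(\vv)+\frac{\beta}{\sqrt\kappa}\,\omega_j\bar v_j .
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\vv\in[-1,1]^{nB}$.
\begin{enumerate}
\item[(a)] $\lambda_0,\lambda_1>0$ and $\alpha,\beta\in[1,2]$.
\item[(b)] $\E[\xi_j(\vv)\mid W_j]=0$, and $\E[e^{\lambda\xi_j(\vv)}\mid W_j]\le e^{5\Gamma\lambda^2}$ for all real $\lambda$.
\item[(c)] If $A_j(\vv)$ is $\xi_j(\vv)$ or $\omega_j\bar v_j$, then $\E A_j(\vv)^{2q}\le q!\,C^q\Gamma^{q-1}|\vv_j|^2$ for all integers $q\ge1$.
\item[(d)] If $p\le1-1/B$, then $\min\{\Gamma,\kappa\}\le3$.
\end{enumerate}
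\end{lemma}

\begin{proof}
Drop the index $j$ from $G_j,W_j,\omega_j$. Put $M=1+m$, $Z=W-Bp$ and $W'=\min\{W,B-W\}$. Then
\[
\E Z^2=m,\qquad \E Z^4\le3mM,\qquad W'\le2m+|Z|,\qquad \E W'\le2m.
\]

(a) Since $|Z|>8\sqrt M$ when $G=0$, we have $\E(1-G)\le1/64$, $\E[(1-G)|Z|]\le m/8$ and $\E[(1-G)Z^2]\le3m/64$. The variable $V=W(B-W)/B\le W'$ has mean $(B-1)m/B\ge m/2$. Hence
\[
\E[(1-G)V]\le\frac m4\le\frac{\E V}2,\qquad
\E[(1-G)W^2]\le\frac{2B^2p^2+6m}{64}\le\frac{\E W^2}2 .
\]
The claim follows from $\alpha=\E V/\E[GV]$ and $\beta=\E W^2/\E[GW^2]$.

(b) Given $W$, the variable $\dv_j^\top P\vv_j$ is, up to sign, a sum of $W'$ draws without replacement from the entries of $P\vv_j$. These entries sum to zero and lie in an interval of length $2$. Also $W'\le10M$ when $G=1$. Apply Hoeffding's comparison and Hoeffding's lemma.

(c) Let $X_1,\dots,X_{W'}$ be the corresponding draws with replacement. Given $W$, symmetrization and Khintchine's inequality yield
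\[
\E\Big(\sum_iX_i\Big)^{2q}\le8^qq!\,\E\Big(\sum_iX_i^2\Big)^q\le8^qq!\,(4W')^{q-1}W'|\vv_j|^2 .
\]
Use $W'\le10M$ on $\{G=1\}$, average over $W$, and divide by $m^q$. This proves the claim for $\xi_j$. For $\omega\bar v_j$, use $\E\omega^2\le1$ and $\omega^2\le(2B^2p^2+128M)/(m\kappa)\le130\Gamma$.

(d) Here $m\ge p$. If $\Gamma>3$, then $p\le m<1/2$, so $\kappa=1+m/(1-p)^2\le3$.
\end{proof}

For $t\ge r$ write
\[
s=\sqrt{\Gamma t},\qquad \nu=\sqrt{t/S_0},\qquad \tau=s+\nu .
\]

\begin{lemma}\label{lem:unif}
Fix $g\in\Gc$, $\xv\in\Bc$ and $t\ge r$. With probability at least $1-Ce^{-nt}$, the following hold for all $\uv\in\xv-\Cc$, $\vv\in\Cc-\Cc$ and $\Av\in\{\tH,\tF\}$:
\begin{align}
|\uv|^2\ln(1+S)&\le C(S\|\tH\uv\|_2^2+t),\label{U1}\\
\|\tF\vv\|_2&\le C(|\vv|+s),\label{U2}\\
|\langle\tF\vv,\tH\uv\rangle-(\uv,\vv)|&\le Cs(|\uv|+|\vv|+\|\tH\uv\|_2+s),\label{U3}\\
|\langle\tz,\Av\vv\rangle|&\le C\nu(\|\Av\vv\|_2+\nu).\label{U4}
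\end{align}
\end{lemma}

\begin{proof}
\emph{The net.} Split $[0,1]^k$ into cubes of side $1/Q$, where $Q=\lceil\sqrt BL\rceil$. Let $\Nc$ be the image of their centers under $g$. There are at most $e^{nr}$ cubes, and $k\le nt$. By Cauchy--Schwarz and Lemma \ref{lem:mom}(a), both $\tH$ and $\tF$ have operator norm at most $2\sqrt{B/(nm)}$. The difference $\wv$ between $g(\theta)$ and the image of the center of its cube therefore satisfies
\begin{equation}\label{eq:net}
|\wv|\le\frac{\sqrt t}{2B},\qquad \|\Av\wv\|_2\le\sqrt{t/m}\le\min\{s,\nu\}.
\end{equation}

\emph{Bounds on the net.} Fix $\uv\in\xv-\Nc$ and $\vv\in\Nc-\Nc$. There are at most $e^{3nt}$ such pairs. Each estimate in this step fails with probability at most $2e^{-4nt}$, so a union bound applies.

Lemma \ref{lem:sb} with $\eta=S/m\le1$ gives $\E e^{-nS\|\tH\uv\|_2^2}\le(1+S)^{-cn|\uv|^2}$. Markov's inequality yields \eqref{U1}.

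Let $A_j,A_j'$ each be one of the two types in Lemma \ref{lem:mom}(c). By Cauchy--Schwarz,
\[
\sum_j\E|A_j(\uv)A_j'(\vv)|^q\le q!\,C^q\Gamma^{q-1}n|\uv||\vv|.
\]
Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\frac1n\Big|\sum_j\big(A_j(\uv)A'_j(\vv)-\E[A_j(\uv)A'_j(\vv)]\big)\Big|\le Cs(|\uv|+|\vv|+s).
\end{equation}
The same argument applied to squares gives
\begin{equation}\label{eq:sq}
\frac1n\sum_jA_j(\uv)^2\le C(|\uv|+s)^2,\qquad\frac1n\sum_jA_j(\vv)^2\le C(|\vv|+s)^2 .
\end{equation}
With \eqref{eq:split}, this proves \eqref{U2}. Since $(\tF\vv)_j=0$ when $G_j=0$, \eqref{eq:split} also gives
\[
n\langle\tF\vv,\tH\uv\rangle=\sum_j\Big[\alpha\xi_j(\uv)\xi_j(\vv)+\frac{\beta}{\sqrt\kappa}\xi_j(\uv)\omega_j\bar v_j+\beta\omega_j^2\bar u_j\bar v_j\Big]
+\alpha\sum_j\sqrt\kappa\,\omega_j\bar u_j\,\xi_j(\vv).
\]
The second sum has mean zero. The first therefore has mean $n(\uv,\vv)$, and \eqref{eq:bern} controls its deviation.

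The second sum carries the large factor $\sqrt\kappa$, and we bound it through the residual. Condition on all the weights $W_j$ and put $J^2=n^{-1}\sum_j\kappa\omega_j^2\bar u_j^2$. By Lemma \ref{lem:mom}(b) and a Chernoff bound, the absolute value of the second sum is at most $CnsJ$. By \eqref{eq:split} and \eqref{eq:sq},
\[
J\le\|\tH\uv\|_2+\Big(\frac1n\sum_j\xi_j(\uv)^2\Big)^{1/2}\le\|\tH\uv\|_2+C(|\uv|+s).
\]
This proves \eqref{U3}. Finally, given the masks, a Gaussian tail bound gives $|\langle\tz,\Av\vv\rangle|\le C\sigma\sqrt{t/m}\,\|\Av\vv\|_2$. This implies \eqref{U4}.

\emph{Extension to $\Cc$.} Let $\uv',\vv'$ be the net approximations of general $\uv,\vv$. The bound \eqref{U1} extends by \eqref{eq:net}, because $S\le m$ and $\ln(1+S)\le B$. The bound \eqref{U2} extends by the triangle inequality. For \eqref{U3}, write
\[
\langle\tF\vv,\tH\uv\rangle-\langle\tF\vv',\tH\uv'\rangle
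=\langle\tF(\vv-\vv'),\tH\uv\rangle+\langle\tF\vv',\tH(\uv-\uv')\rangle .
\]
By \eqref{eq:net} and \eqref{U2}, this is at most $Cs(\|\tH\uv\|_2+|\vv|+s)$ in absolute value. Also $|(\uv,\vv)-(\uv',\vv')|\le Cs(|\uv|+|\vv|+s)$.

For \eqref{U4}, condition on the masks. On a cube with center $\theta_0$, apply the Gaussian supremum bound to $\langle\tz,\Av(g(\theta)-g(\theta_0))\rangle$, with $\ell=2\sigma L\sqrt B/(nm)$, $h=1/Q$ and $x=2nt$. The supremum is at most
\[
\frac{\sigma(k+2\sqrt{knt})}{nm}\le\frac{3\sigma t}{m}\le3\nu^2 .
\]
A union bound over the cubes, together with \eqref{eq:net}, finishes the proof.
\end{proof}

For $\xv\in\Qc(g)$, let $\xt$ be a nearest point of $\Cc$, and put
\[
a=\|\tH(\xv-\xt)\|_2,\qquad \Delta_0=|\xv-\xh|,\qquad \Delta=|\xv-\xp| .
\]
By \eqref{eq:mean}, $\E a^2\le\kappa\delta^2$.

\begin{lemma}\label{lem:det}
On the event of Lemma \ref{lem:unif},
\begin{align}
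\Delta_0^2&\le C(Sa^2+t)/\ln(1+S),\label{D1}\\
\Delta^2&\le\delta^2+Cs(\Delta_0+a)+C\tau(\Delta+\delta+\tau),\label{D2}\\
|\xp-\xh|^2&\le C(a+\nu)(a+\tau).\label{D3}
\end{align}
\end{lemma}

\begin{proof}
Let $\uv=\xv-\xh$. Comparing $\xh$ with $\xt$ in \eqref{eq:ls} and using \eqref{U4},
\[
\|\tH\uv\|_2^2\le a^2+2\langle\tz,\tH(\xh-\xt)\rangle\le a^2+C\nu(\|\tH\uv\|_2+a+\nu).
\]
By \eqref{eq:quad}, $\|\tH\uv\|_2\le a+C\nu$. Since $S\nu^2\le t$, \eqref{U1} gives \eqref{D1}.

For every $\cv\in\Cc$, the definition \eqref{eq:plus} gives
\begin{equation}\label{eq:basic}
|\xp-\xh|^2\le|\cv-\xh|^2+2\langle\tF(\xp-\cv),\tH\uv+\tz\rangle .
\end{equation}
Take $\cv=\xt$ and $\vv=\xp-\xt$. Expanding the two squares around $\xv$, we obtain
\[
\Delta^2\le\delta^2+2\big[\langle\tF\vv,\tH\uv\rangle-(\uv,\vv)\big]+2\langle\tF\vv,\tz\rangle .
\]
Now \eqref{U2}--\eqref{U4} and $|\vv|\le\Delta+\delta$ give \eqref{D2}.

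Next take $\cv=\xh$ and $\vv=\xp-\xh$ in \eqref{eq:basic}. Cauchy--Schwarz, \eqref{U2} and \eqref{U4} give $|\vv|^2\le C(|\vv|+s)(a+\nu)+C\nu^2$. This implies \eqref{D3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

Put $\epsilon=\sqrt{t/(p(1-p))}$. Since $\sigma=0$, we have $\nu\le s\le\epsilon$. For $\uv\in[-1,1]^{nB}$, the norm $\|\tH\uv\|_2$ is a convex function of the mask entries with Lipschitz constant at most $\sqrt{B/(nm)}$. Apply Talagrand's inequality to $\xv-\xt$ and to all points of $\xv-\Nc$. By \eqref{eq:mean} and \eqref{eq:net}, with probability at least $1-Ce^{-nt}$,
\[
a\le\sqrt\kappa\delta+C\epsilon,\qquad |\uv|\le\|\tH\uv\|_2+C\epsilon\quad\text{for all }\uv\in\xv-\Cc .
\]
As $\|\tH(\xv-\xh)\|_2\le a$, this proves \eqref{eq:tail}.

Intersect with the event of Lemma \ref{lem:unif}. Lemma \ref{lem:mom}(d) gives $s\sqrt\kappa\le C(\sqrt{\kappa t}+s)$, so \eqref{D2} becomes
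\[
\Delta^2\le\delta^2+C\delta\sqrt{\kappa t}+C\epsilon(\Delta+\delta+\epsilon).
\]
The second claim follows from \eqref{eq:quad}. \qed

\subsection{Proof of Theorem \ref{thm:up}}

Let $\hat t$ be the smallest $t\in\{r+i/n:i=0,1,\dots\}$ for which \eqref{D1}--\eqref{D3} hold. Lemmas \ref{lem:unif} and \ref{lem:det} give $\Pr(\hat t>r+i/n)\le Ce^{-i}$. Hence $\E\hat t\le r+C/n\le Cr$. From now on $s,\nu,\tau$ are evaluated at $\hat t$, so
\begin{equation}\label{eq:exp}
\E s^2\le C\Gamma r,\qquad\E\nu^2\le\frac{Cr}{S},\qquad
\E\Delta_0^2\le C\,\frac{S\kappa\delta^2+r}{\ln(1+S)} .
\end{equation}
We also have $\kappa\delta^2\le r/S^2$, because $S\le S_1$.

\emph{Case $S\le1$.} By \eqref{eq:exp}, $\E\Delta_0^2\le C(\kappa\delta^2+\Psi)$, which is the first claim. Since $\Gamma\le2/S$ and $r/S\le\Psi$, we have $\E\tau^2\le C\Psi$. Put $\bar\Delta=(\E\Delta^2)^{1/2}$. Taking expectations in \eqref{D2} and using Cauchy--Schwarz,
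\[
\bar\Delta^2\le\delta^2+C\delta\sqrt{\Gamma\kappa r}+C\sqrt\Psi\,(\bar\Delta+\delta+\sqrt\Psi).
\]
If $\Gamma\le3$, the middle term is at most $Cr/S\le C\Psi$. If $\kappa\le3$, it is at most $C\delta\sqrt\Psi$. When $p\le1-1/B$, one of these holds by Lemma \ref{lem:mom}(d). Then \eqref{eq:quad} gives $\bar\Delta\le\delta+C\sqrt\Psi$.

\emph{Case $S>1$.} Now $S\kappa\delta^2\le r$, so $\E\Delta_0^2\le C\Psi$. Also $\Gamma\le2$, so $\E(a+\nu)^2\le Cr/S$ and $\E(a+\tau)^2\le Cr$. By \eqref{D3} and $\ln(1+S)\le\sqrt S$,
\[
\E|\xp-\xh|^2\le Cr/\sqrt S\le C\Psi .
\]
Hence $\E\Delta^2\le C\Psi$. \qed

\subsection{Preliminary results for the lower bounds}

Put $K=nr/3$. Under \eqref{eq:A} we have $nr\ge k\ln(1+B)$, so $K$ is large when $k_0$ is large.

\begin{lemma}\label{lem:embed}
Under \eqref{eq:A}, every set of at most $e^K$ points of $\Bc$ lies in the range of some $g\in\Gc$.
\end{lemma}

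\begin{proof}
Take a maximal $h$-separated subset of $[0,1]^k$, where $h=\sqrt{nB}/L$. The balls of radius $h$ around its points cover the cube, and each has volume at most $(5h/\sqrt k)^k$. The subset therefore has at least $(L\sqrt k/(5\sqrt{nB}))^k\ge L^{k/2}\ge e^K$ points. The last step uses $e+\sqrt BL\le L^{3/2}$.

Map the subset onto the given points. This map is $L$-Lipschitz because $\Bc$ has diameter $\sqrt{nB}$. Extend it with the same constant by Kirszbraun's theorem, and project onto $\Bc$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\xv$ have independent uniform $\pm h$ entries on $N_1$ coordinates that belong to $N_2$ pixels, and let it vanish elsewhere. For any binary masks and any decoder, $\E\|\xv-\phi\|_2^2\ge(N_1-N_2)h^2$.
\end{lemma}

\begin{proof}
Reveal the noise to the decoder. If a pixel adds $w\ge1$ of the random entries, the conditional mean of each of them is their sum divided by $w$. The other entries have conditional mean zero. So the conditional mean of each pixel has expected squared norm at most $h^2$. Subtract this from $\E\|\xv\|_2^2=N_1h^2$.
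\end{proof}

The representation error will act as noise. It must keep the signal inside $\Bc$, so we need a bounded replacement for Gaussian noise.

\begin{lemma}\label{lem:jam}
Let $\zeta$ have density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $U$, independent of $\zeta$, be a multiple of a sum of independent uniform signs, with variance $\epsilon^2>0$. Then $I(U;U+\zeta)\le C\ln(1+\epsilon^2)$.
\end{lemma}

\begin{proof}
Since $f\le1$, the differential entropy of $\zeta$ is nonnegative. So the information is at most $\frac12\ln(2\pi e(1+\epsilon^2))$, which suffices for $\epsilon\ge1$.

For $\epsilon<1$, put $\psi(x)=1/(\pi(1+x^2))$, $q=f+\epsilon^2\psi$ and $f_u=f(\cdot-u)$. Using $\ln x\le x-1$,
\[
D_{\rm KL}\Big(f_u\,\Big\|\,\frac q{1+\epsilon^2}\Big)\le\epsilon^2+\int\frac{f_u(f_u-q)}q=\int\frac{(f_u-q)^2}q .
\]
The function $e_u=\sqrt{f_u}-\sqrt f$ is bounded by $\pi|u|/2$ in absolute value. It is supported on a set of measure at most $4$, on which $1/\psi\le C(1+u^2)$. Since $f_u-q=2\sqrt f\,e_u+e_u^2-\epsilon^2\psi$, the last integral is at most
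\[
C\big(u^2+\epsilon^{-2}u^4(1+u^2)+\epsilon^2\big).
\]
Mutual information is at most the average divergence from any fixed density. Average over $u=U$, using $\E U^4\le3\epsilon^4$ and $\E U^6\le15\epsilon^6$, to get $C\epsilon^2$.
\end{proof}

Pair the frames as $(1,2),(3,4),\dots$, forming $b=\lfloor B/2\rfloor\ge B/3$ pairs. Let $T_j$ count the pairs on which the two entries of $\dv_j$ differ. Then $T_j\le\min\{W_j,B-W_j\}$.

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:A}. Let $0<\bar S\le B$, $\bar\Psi=r/\ln(1+\bar S)$ and $\chi=\delta/\sqrt{\bar\Psi}$. Define
\[
\iota_j=\ln\Big(1+\min\Big\{\frac{T_j}{1+\sigma^2},\ \frac{T_j}{W_j^2\chi^2}\Big\}\Big),
\]
where $\iota_j=0$ if $T_j=0$, and the second entry is omitted if $\delta=0$. If $\E_\mu\iota_j\le10\ln(1+\bar S)$ for every $j$, then $R(\mu)\ge c\min\{1,\delta^2+\bar\Psi\}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:sign}, with $g\equiv0$ and entries $\pm\delta$ on all coordinates, gives $R(\mu)\ge(1-1/B)\delta^2$. This settles the case $\chi>1/4$. For $\chi\le1/4$ it remains to prove $R(\mu)\ge c\min\{1,\bar\Psi\}$.

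Let $c_1\le1$ be a small universal constant, fixed below, and put $N=\min\{n,\lfloor c_1n\bar\Psi\rfloor\}$. We have $n\bar\Psi\ge k$. Taking $k_0\ge1/c_1$ gives $N\ge(c_1/2)\,n\min\{1,\bar\Psi\}$. So it suffices to show $R(\mu)\ge cN/n$.

\emph{Case $Nb<16K$.} Choose $N_1=\min\{\lfloor K\rfloor,NB\}\ge2$ coordinates, filling one pixel at a time. They belong to at most $(N_1+1)/2$ pixels. By Lemma \ref{lem:embed}, one network represents all patterns $\pm1/2$ on these coordinates. Since $NB\le48K$, Lemma \ref{lem:sign} gives $R(\mu)\ge N_1/(16nB)\ge cN/n$.

\emph{Case $Nb\ge16K$.} Form a random pattern by placing $\pm(1/4,-1/4)$, with independent uniform signs, on each frame pair of each of the first $N$ pixels. All other entries are zero. Draw a codebook $\mathsf C$ of $\lfloor e^K\rfloor$ independent patterns, independently of the masks. Let $\Theta$ be a uniform index and $\cv$ the selected pattern. Set
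\[
\xv_j=\cv_j+\chi\zeta_j\one\quad(j\le N),\qquad \xv_j=0\quad(j>N),
\]
where the $\zeta_j$ are independent with the density in Lemma \ref{lem:jam}. Then $\xv\in\Bc$ and $|\xv-\cv|^2\le N\chi^2/n\le\delta^2$. Thus the representation error is static, and it sits only on the pixels that carry the pattern.

Fix the masks and average over the codebook. The pixels are then independent. For $j\le N$, the variable $U_j=\dv_j^\top\cv_j$ is $1/4$ times a sum of $T_j$ signs, and $y_j=U_j+W_j\chi\zeta_j+z_j$. If $T_j\ge1$, then $I(\cv_j;y_j)$ is at most each of
\[
\ln(1+T_j),\qquad \tfrac12\ln(1+T_j/\sigma^2),\qquad C\ln\big(1+T_j/(W_j^2\chi^2)\big).
\]
The first bound counts the values of $U_j$. The other two follow by data processing from the Gaussian channel bound and Lemma \ref{lem:jam}. So $I(\cv_j;y_j)\le C\iota_j$, which also holds if $T_j=0$. Averaging over the masks,
\[
I(\Theta;\yv\mid\mathsf C,\Hv)\le I(\Theta,\mathsf C;\yv\mid\Hv)=I(\cv;\yv\mid\Hv)\le CN\ln(1+\bar S)\le Cc_1K .
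\]
Choose $c_1$ so that this is at most $K/16$. By Markov's inequality, with probability at least $3/4$ the codebook satisfies $I(\Theta;\yv\mid\Hv)\le K/4$.

Two patterns differ in fewer than $Nb/4$ signs with probability at most $e^{-Nb/8}\le e^{-2K}$. So with probability at least $1/2$, all squared distances between codewords are at least $Nb/8$. Fix a codebook with both properties, and embed it by Lemma \ref{lem:embed}.

Since $\Theta$ is independent of $\Hv$, Fano's inequality shows that every estimate of $\Theta$ fails with probability at least
\[
1-\frac{K/4+\ln2}{\ln\lfloor e^K\rfloor}\ge\frac12
\]
when $k_0$ is large. Given a decoder $\phi$, remove the temporal mean from each pixel of its output and select the nearest codeword. Removing the means is an orthogonal projection that sends $\xv$ to $\cv$. So this rule finds $\Theta$ whenever $\|\phi-\xv\|_2^2<Nb/32$. It follows that $R(\mu)\ge Nb/(64nB)\ge cN/n$.
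\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

The upper bounds follow from Theorem \ref{thm:up} and the fact that both estimates lie in $\Bc$.

\emph{All decoders.} We apply Lemma \ref{lem:conv} with $\bar S=S$. First, $\E T_j=2bp(1-p)\le m$. Next, interpret $T_j/W_j^2$ as $0$ if $W_j=0$. From $T_j\le2W_j(B-W_j)/B$ and the binomial formula,
\[
\E\frac{T_j}{W_j^2}\le\frac4B\,\E\frac{B-W_j}{W_j+1}\le\frac{4(1-p)}{Bp}=\frac4{\kappa-1}.
\]
This expectation is also at most $1$, hence at most $5/\kappa$. Jensen's inequality gives
\[
\E\iota_j\le\ln\Big(1+\min\Big\{S_0,\ \frac{5S_1^2}{\ln(1+S)}\Big\}\Big).
\]
If $S=S_0$, this is at most $\ln(1+S)$. If $S=S_1$, it is at most $10\ln(1+S)$, because $S^2/\ln(1+S)\le S(1+S)$. Therefore $R(p)\ge c\min\{1,\delta^2+\Psi\}$.

\emph{Least squares.} Since $R_{\rm LS}\ge R$, it remains to prove $R_{\rm LS}(p)\ge c\min\{1,\kappa\delta^2\}$ when $\kappa>3$ and $\delta>0$. In this case $Bp>1$.

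Take $\xv=0$ and $\cv^0=\delta\one\in\R^{nB}$. Let $\cv^1$ equal $(h,-h)$ on every frame pair and $0$ on an unpaired frame, where $h=\min\{1/2,\delta\sqrt{\kappa-1}/25\}$. Define
\[
g(\theta)=(1-\lambda)\cv^0+\lambda\cv^1,\qquad\lambda=\frac1k\sum_i\theta_i .
\]
Its Lipschitz constant is at most $\sqrt{nB/k}\le L$, and $\xv\in\Qc(g)$.

By the Paley--Zygmund inequality, $\sum_jW_j\ge nBp/2$ with probability at least $1/8$. On that event $\|\tH\cv^0\|_2\ge\delta\sqrt{\kappa-1}/2$. By \eqref{eq:mean} and Markov's inequality, $\|\tH\cv^1\|_2\le4h$ with probability at least $15/16$. So with probability at least $1/16$ we have $\|\tH\cv^0\|_2>3\|\tH\cv^1\|_2$.

For such masks, every $\lambda\in[0,1/2]$ has a larger noise-free residual than $\lambda=1$. The noise-free objective is a strictly convex quadratic in $\lambda$, so its minimizer over $\R$ exceeds $1/2$. Noise shifts that minimizer by a symmetric random variable. Hence least squares selects $\lambda\ge1/2$ with overall probability at least $1/32$. As $\cv^0\perp\cv^1$, its squared error is then at least $|\cv^1|^2/4\ge h^2/6$. \qed

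\subsection{Proof of Theorem \ref{thm:mask}}

At $p^*\le1/2$ we have $m\ge w^*/4$ and $\kappa\le2w^*$. So $S\ge S^*/4$ and $\ln(1+S)\ge\frac14\ln(1+S^*)$. Theorem \ref{thm:up} gives the upper bound on $R(p^*)$.

For any $\mu$, apply Lemma \ref{lem:conv} with $\bar S=S^*\le B$. Consider a pixel with $T_j\ge1$, so that $1\le T_j\le W_j\le B$. By \eqref{eq:Sstar}, either $W_j/(1+\sigma^2)\le S^*$, or $r/(W_j\delta^2)\le(S^*)^2$. In the second case,
\[
\frac{T_j}{W_j^2\chi^2}\le\frac{r}{W_j\delta^2\ln(1+S^*)}\le S^*(1+S^*).
\]
In both cases $\iota_j\le2\ln(1+S^*)$. This holds for every realization of the masks, so the lemma gives the lower bound for every $\mu$. \qed

\subsection{Proof of Corollary \ref{cor:sep}}

Here $S=\min\{m,\kappa^{-1/2}\}\le1$, so $\Psi\asymp\delta^2(m^{-1}+\sqrt\kappa)$. Also $S^*=1$ and $2B\delta^2\le1$. The three orders follow from Theorems \ref{thm:low} and \ref{thm:mask}. Finally, $m^{-1}+\sqrt\kappa$ stays bounded as $B\to\infty$ exactly when $Bp$ stays bounded away from $0$ and $\infty$. \qed

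\section{Conclusion}

For SCI with a Lipschitz untrained network, we have determined up to universal constants the minimax error, the worst-case error of least squares, and the best error achievable with binary masks. A dense mask collects more signal relative to the noise, but it also amplifies static representation error. The density $p^*$ balances these effects.

Several questions remain. The lower bounds are worst-case over Lipschitz maps, and a particular architecture may allow a smaller error. We have not matched the minimax lower bound for $p>1-1/B$, although Theorem \ref{thm:mask} shows that these densities are never needed. Gray-level masks, masks tailored to a known network, and efficient computation of the two minimizers are not treated here.

\end{document}
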